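# THE HALPERN-TYPE PROXIMAL POINT ALGORITHM IN GEODESIC SPACES WITH SUNNY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Halpern-type proximal point algorithm with bounded steps and slowly varying parameters converges to the minimizer nearest to the anchor, whenever a minimizer exists, in every complete uniformly convex and uniformly smooth geodesic space. No curvature bound is assumed. In a proper uniquely geodesic space, arbitrarily small anchoring coefficients selecting nearest minimizers of all lower semicontinuous convex functions exist exactly when metric projections are sunny. With a constant step, the coefficients $c/n$ give convergence in all complete uniformly convex Busemann spaces if and only if $c\ge1$.

*2020 Mathematics Subject Classification.* 47J25, 52A41, 53C23, 90C25.

*Key words and phrases.* Convex function, geodesic space, Halpern iteration, proximal point algorithm, sunny projection, uniform convexity, uniform smoothness.

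## 1. Introduction

The proximal point algorithm of Martinet [15] and Rockafellar [21] minimizes a convex function $f$ by iterating its resolvents

$$J_{\lambda f}y=\operatorname*{argmin}_{x\in X}\Big\{f(x)+\frac1{2\lambda}d(x,y)^2\Big\}.\tag{1.1}$$

In a Hilbert space, the iterates converge weakly under the usual assumptions, but Güler [7] showed that they need not converge strongly. Bačák [2] extended the weak convergence theorem to Hadamard spaces.

Kamimura and Takahashi [9] obtained strong convergence in Hilbert spaces by adding the anchoring step of Halpern [8]. In a geodesic space with an anchor $v$, this scheme starts from any $y_1$ and reads

$$z_n\in J_{\lambda_nf}y_n,\qquad y_{n+1}=\alpha_{n+1}v\oplus(1-\alpha_{n+1})z_n\qquad(n=1,2,\dots).\tag{1.2}$$

We have shifted the customary index of $\alpha_n$ by one. Our starting point is the following theorem of Kimura and Kohsaka.

**Theorem 1.1** ([10, Theorems 5.1 and 5.4]). *Let $f$ be a proper lower semicontinuous convex function on a Hadamard space, and consider (1.2) with $\alpha_n\in\,]0,1]$ and $\lambda_n>0$.*

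(i) *If $\lambda_n\to\infty$, then $\{z_n\}$ is bounded exactly when $f$ has a minimizer.*

(ii) *If $f$ has a minimizer, $\inf_n\lambda_n>0$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$, then $\{y_n\}$ and $\{z_n\}$ converge to the minimizer $Pv$ nearest to $v$.*

There are now versions for CAT(1) spaces with a modified resolvent [11], for abstract families of resolvents [23], and for monotone vector fields [5]. In all these settings, a resolvent step does not increase the distance to any solution. This property fails already for metric projections in $L^q$ with $q\ne2$; see [3] for the regularity that remains.

Accordingly, the Banach space theorems in [12, 18] either replace (1.1) by a Bregman resolvent or add projections onto half-spaces. Both devices use the dual space. In uniformly convex metric spaces, Luke, Pinta, and Yan [14] proved convergence of descent sequences under a Polyak–Łojasiewicz inequality. In the quadratic Wasserstein space, Naldi and Savaré [16] proved weak convergence of the unmodified algorithm.

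We ask what geometry the scheme (1.2) really needs. From now on, we assume that

$$\alpha_n\in\,]0,1],\qquad\alpha_n\to0,\qquad w_n:=\lambda_n/\alpha_n\ \text{ is positive, nondecreasing, and unbounded},\tag{1.3}$$

and we measure the variation of the parameters by

$$\theta_n=\frac1{\alpha_n}\Big(\frac{w_n}{w_{n-1}}-1\Big),\qquad\theta=\limsup_{n\to\infty}\theta_n .$$

For constant $\lambda_n$, we have $\theta_n=(\alpha_{n-1}-\alpha_n)/\alpha_n^2$, so $\theta=0$ is the condition of Lions [13]. It holds for $\alpha_n=n^{-a}$ with $0<a<1$. The choice $\alpha_n=\min\{1,c/n\}$ gives $\theta=1/c$.

The relevant geometric property turns out to be that metric projections are *sunny*: a nearest point stays nearest when the projected point moves away from it along a geodesic. We obtain the following results.

- If $\theta=0$ and $\{\alpha_n\lambda_n\}$ is bounded, both conclusions of Theorem 1.1 hold in every complete uniformly convex space with uniformly sunny projections (Theorem 5.1). This class contains all complete uniformly convex and uniformly smooth geodesic spaces (Theorem 3.2).
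- A proper uniquely geodesic space has sunny projections if and only if there are arbitrarily small anchoring coefficients, independent of $f$ and $v$, for which (1.2) always selects nearest minimizers (Theorem 6.1).
- In complete uniformly convex Busemann spaces, $\theta<2$ suffices for the existence criterion and $\theta\le1$ for convergence. The same holds in Wasserstein spaces of order $1<q<\infty$ for functionals that are convex along generalized geodesics and finite only at absolutely continuous measures (Section 7).
- The constant $1$ is optimal, and Theorem 1.1(ii) fails in a uniformly convex and uniformly smooth Banach space (Theorem 8.1).

As far as we know, Theorem 5.1 is the first strong convergence theorem for (1.2) and general convex functions in nonlinear spaces with no curvature bound.

In Hilbert spaces, anchoring is known to be a form of Tikhonov regularization [25]. Our proofs start from the observation that, in any geodesic space, the $n$th step of (1.2) does not increase $2w_nf+d(\cdot,v)^2$. Sunny projections force a definite decrease while the iterate is too far from $v$. In Section 7 we also use a comparison point that Doikov and Nesterov [6] employed to estimate function values for an averaged tensor method in Euclidean space.

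## 2. Preliminaries

By a geodesic space we mean a metric space $X$ in which a geodesic from $z$ to $x$ has been fixed for all $z,x\in X$. Its image is $[z,x]$, and $tx\oplus(1-t)z$ is its point at distance $t\,d(x,z)$ from $z$. Convexity refers to these geodesics. The space is *proper* if its closed balls are compact. We call it a *Busemann space* if

$$d\big(tx\oplus(1-t)z,\ tv\oplus(1-t)z\big)\le t\,d(x,v)\tag{2.1}$$

for all $x,v,z\in X$ and $t\in[0,1]$. We write $\Gamma_0(X)$ for the set of lower semicontinuous convex functions $f\colon X\to\,]-\infty,\infty]$ with nonempty domain $\operatorname{dom}f$. A sequence $\{x_n\}$ is *minimizing* if $f(x_n)\to\inf f$.

We call $X$ *uniformly convex* if it has the following two properties.

- There is $\nu\ge1$ such that $d(\cdot,v)^\nu$ is convex for every $v\in X$.
- For all $v\in X$ and $M,\varepsilon>0$, there is $\delta>0$ such that $m=\frac12x\oplus\frac12x'$ satisfies

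$$d(m,v)\le\max\{d(x,v),d(x',v)\}-\delta\tag{2.2}$$

whenever this maximum is at most $M$ and $d(x,x')\ge\varepsilon$.

This covers the uniformly convex spaces of Shimizu and Takahashi [22], the $p$-uniformly convex spaces of [17], and CAT(1) spaces of diameter less than $\pi/2$ [19].

We call $X$ *uniformly smooth* if for all $L,\varepsilon>0$, there is $\tau>0$ such that

$$d\big(tx\oplus(1-t)z,y\big)\ge t\,d(x,y)+(1-t)d(z,y)-\varepsilon t\,d(x,z)\tag{2.3}$$

whenever $t\in[0,1]$, $d(z,y)\le L$, and $d(x,z)\le\tau d(z,y)$. Uniformly smooth Banach spaces have this property. So do geodesic spaces with Alexandrov curvature bounded below, by the semiconcavity of their distance functions. It also follows, with $\tau=\min\{1/2,\varepsilon/(2S^2)\}$, from the 2-uniform smoothness of Ohta [20]:

$$d\big(tx\oplus(1-t)z,y\big)^2\ge t\,d(x,y)^2+(1-t)d(z,y)^2-S^2t(1-t)d(x,z)^2.\tag{2.4}$$

**Lemma 2.1.** *Let $V_n\ge0$, $\alpha_n\geq 0$, $\sum_n\alpha_n=\infty$, and $\delta>0$. If $V_n\le\max\{c,V_{n-1}-\delta\alpha_n\}$ for all large $n$, then $\limsup_nV_n\le c$.*

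*Proof.* If $V_n>c$ for all large $n$, then $V_n\to-\infty$, which is impossible. Once $V_n\le c$ at a sufficiently large index, this inequality persists. □

**Lemma 2.2.** *Let $X$ be uniformly convex and $y\in[z,v]$. If $d(y_j,v)\to d(y,v)$ and $d(y_j,z)\to d(y,z)$, then $y_j\to y$. In particular, $X$ is uniquely geodesic.*

*Proof.* Otherwise, (2.2) with centers $v$ and $z$ shows that the midpoint $m$ of $y$ and some $y_j$ satisfies $d(m,v)+d(m,z)<d(v,z)$. □

It is convenient to isolate the following condition on $X$ and $f\in\Gamma_0(X)$. It holds in every complete uniformly convex space.

**(U)** The space $X$ is complete. For all $v\in X$ and $M,\varepsilon>0$, there is $\delta>0$ with the following property: if $x,x'\in\operatorname{dom}f$ lie within distance $M$ of $v$ and $d(x,x')\ge\varepsilon$, then some $m\in X$ satisfies (2.2) and $f(m)\le\frac12(f(x)+f(x'))$.

**Lemma 2.3.** *Suppose that (U) holds.*

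(i) *The set $J_{\lambda f}y$ is nonempty for all $\lambda>0$ and $y\in X$.*

(ii) *If $f$ has a bounded minimizing sequence, then each $v\in X$ has a unique nearest minimizer $Pv$. Every minimizing sequence with $\limsup_nd(x_n,v)\le d(Pv,v)$ converges to $Pv$.*

*Proof.* By lower semicontinuity, $f$ is bounded below near a point of its domain. Convexity then gives $f\ge-a-b\,d(\cdot,y)$ for some $a,b$. Hence the functional in (1.1) has a minimizing sequence along which both $f$ and $d(\cdot,y)$ have finite limits. If this sequence were not Cauchy, (U) would give values below the infimum. Its limit belongs to $J_{\lambda f}y$, which proves (i).

For (ii), let $R<\infty$ be the infimum of $\limsup_nd(x_n,v)$ over all minimizing sequences. It is attained, by a diagonal argument. Every sequence attaining it is Cauchy, since otherwise (U) would produce a minimizing sequence with a smaller upper limit. By interlacing, all these sequences have the same limit $p$. This point is a minimizer with $d(p,v)=R$. Considering constant sequences, we see that it is the unique minimizer nearest to $v$. □

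## 3. Fundamental properties of sunny spaces

For $v,z\in X$ and $\alpha\in\,]0,1]$, write $y=\alpha v\oplus(1-\alpha)z$. We call $X$ *sunny* if

$$d(x,v)<d(z,v)\quad\Longrightarrow\quad\operatorname{dist}(y,[z,x])<d(y,z)$$

for all $v,z,x$, and $\alpha$. In a uniquely geodesic space, this means that if $z$ is a point of a convex set nearest to $y$, then it is also a point of that set nearest to $v$.

We call $X$ *uniformly sunny* if for all $\rho\in\,]0,1[$ and $L>0$, there is $\kappa\in\,]0,1[$ such that, for all $v,z,x$, and $\alpha$,

$$d(x,v)\le\rho\,d(z,v),\quad d(y,z)\le L\quad\Longrightarrow\quad\operatorname{dist}(y,[z,x])^2\le(1-\kappa)d(y,z)^2.\tag{3.1}$$

**Example 3.1.** By (2.1), a Busemann space is uniformly sunny with $\kappa=1-\rho^2$.

A closed cap in the unit sphere with radius in $]\pi/4,\pi/2[$ is compact and uniquely geodesic, but not sunny. To see this, take interior points with $d(v,z)>\pi/2$, a short segment $[z,x]$ perpendicular to $[z,v]$, and a small $\alpha$.

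The next theorem supplies uniformly sunny spaces with no curvature bound.

**Theorem 3.2.** *Every uniformly convex and uniformly smooth geodesic space is uniformly sunny.*

*Proof.* Let $\rho$ and $L$ be given, and put $\delta=(1-\rho)/(2\nu)$. Choose $\tau\le\delta$ such that (2.3) holds for the parameters $L+1$ and $\varepsilon=\delta/2$.

Let $v,z,x,\alpha$ satisfy the hypotheses of (3.1). We may assume that $r=d(z,v)>0$. The length $D$ of $[z,x]$ lies in $[(1-\rho)r,2r]$. Let $x_s$ be the point of this segment at distance $s$ from $z$. The convexity of $d(\cdot,v)^\nu$ gives

$$d(x_s,v)\le r\Big(1-\frac sD(1-\rho^\nu)\Big)^{1/\nu}\le r-\delta s.$$

Put $y_s=\alpha v\oplus(1-\alpha)x_s$. Since $y_s$ lies between $x_s$ and $v$,

$$d(x_s,y_s)-d(z,y_s)=d(x_s,v)-\big(d(v,y_s)+d(y_s,z)\big)\le-\delta s.\tag{3.2}$$

By Lemma 2.2, $y_s\to y$ as $s\downarrow0$.

Set $l=\tau\alpha r/2\le D$. For small $s>0$, we have $d(z,y_s)\le L+1$ and $l\le\tau d(z,y_s)$. Applying (2.3) to the segment $[z,x_l]$, the point $y_s$, and $t=s/l$, we get

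$$d(x_s,y_s)-d(z,y_s)\ge\frac sl\big(d(x_l,y_s)-d(z,y_s)\big)-\frac{\delta s}2 .$$

Together with (3.2), this yields $d(x_l,y_s)\le d(z,y_s)-\delta l/2$. Letting $s\downarrow0$, we obtain $d(x_l,y)\le(1-\delta\tau/4)d(z,y)$. Thus (3.1) holds with $\kappa=\delta\tau/4$. □

**Corollary 3.3.** *Every CAT(1) space of diameter less than $\pi/2$ is uniformly sunny.*

*Proof.* The solid spherical comparison triangle for $v,z,x$ is uniformly convex with $\nu=1$ and satisfies (2.4) with $S=1$. The preceding proof gives (3.1) there, with $\kappa$ independent of the triangle. The CAT(1) inequality transfers this estimate to the given space. □

In proper spaces, smoothness can be traded for a condition on geodesics. We say that a uniquely geodesic space is *straight* if every nontrivial segment can be prolonged beyond its endpoints and geodesics do not branch. The latter means that $u=v$ whenever $d(z,u)=d(z,v)$ and $[z,u]\cap[z,v]\ne\{z\}$. The following proof adapts Vlasov's argument for Chebyshev sets [24].

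**Proposition 3.4.** *A proper straight space that is uniformly convex with $\nu=1$ is sunny.*

*Proof.* Let $C=[z,x]$ and $h=\operatorname{dist}(\cdot,C)$. The metric projection $Q$ onto $C$ is single-valued by (2.2) and continuous by compactness. For $u\notin C$, prolong $[Qu,u]$ by a length $t$ to a point $u_t$. The convexity of $d(\cdot,Qu_t)$ on $[Qu,u_t]$ gives

$$\frac{h(u_t)-h(u)}t\ge\frac{d(u_t,Qu_t)-d(u,Qu_t)}t\ge\frac{d(u,Qu_t)-d(Qu,Qu_t)}{h(u)},\tag{3.3}$$

and the right side tends to $1$ as $t\downarrow0$.

Suppose that $y\in[z,v]$, $y\ne z$, and $Qy=z$. Put $l=d(y,v)$. For $0<c<1$, maximize $h-c\,d(\cdot,y)$ on the closed ball of radius $l$ about $y$. The maximum is at least $h(y)>0$. By (3.3), it is attained at distance $l$ from $y$.

Letting $c\uparrow1$, we find $u$ with $d(u,y)=l$ and $h(u)\ge h(y)+l$. Hence $d(u,z)=h(u)=d(z,y)+l$, so $Qu=z$ and $y\in[z,u]$. Since geodesics do not branch, $u=v$. Thus $Qv=z$. □

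## 4. Fundamental properties of anchored sequences

In this section, $X$ is any geodesic space, $f\in\Gamma_0(X)$, and (1.2) and (1.3) hold. Since $w_n=(1+\theta_n\alpha_n)w_{n-1}\to\infty$, the condition $\theta<\infty$ implies $\sum_n\alpha_n=\infty$, and hence $\sum_n\lambda_n=\infty$. We put

$$r_n=d(z_n,v),\qquad\sigma_n=d(z_n,y_n)/\alpha_n .$$

When a minimizer $p$ has been fixed, we also put

$$R=d(p,v),\qquad\zeta_n=w_n\big(f(z_n)-f(p)\big),\qquad E_n=2\zeta_n+r_n^2 .$$

For $n\ge2$, we define $\kappa_n\in[0,1]$ by

$$\operatorname{dist}(y_n,[z_{n-1},p])^2=(1-\kappa_n)\alpha_n^2r_{n-1}^2,$$

with $\kappa_n=0$ if $r_{n-1}=0$. This notation is used through Section 7.

**Lemma 4.1.** *For $n\ge2$ and $x\in\operatorname{dom}f$,*

$$\lambda_n\big(f(z_n)-f(x)\big)\le d(z_n,y_n)\,d(z_n,x),\tag{4.1}$$

$$r_n\le(1-\alpha_n)r_{n-1}+\alpha_n\sigma_n.\tag{4.2}$$

*If $p$ is a minimizer, then $\{E_n/w_n\}$ is nonincreasing and*

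$$\zeta_n\le\sigma_n\operatorname{dist}(z_n,\operatorname{argmin}f)\le\sigma_n(r_n+R),\tag{4.3}$$

$$2\zeta_n+\alpha_n\sigma_n^2\le2(1+\theta_n\alpha_n)\zeta_{n-1}+\alpha_n(1-\kappa_n)r_{n-1}^2,\tag{4.4}$$

$$E_n\le E_{n-1}+\alpha_n\big(2\theta_n\zeta_{n-1}-\kappa_nr_{n-1}^2\big).\tag{4.5}$$

*Proof.* In (1.1), compare $z_n$ with $tx\oplus(1-t)z_n$, whose distance from $y_n$ is at most $d(z_n,y_n)+t\,d(z_n,x)$. Dividing by $t$ and letting $t\downarrow0$ gives (4.1), and (4.3) follows. The triangle inequality at $y_n$ gives (4.2).

Let $u$ be a point of $[z_{n-1},p]$ nearest to $y_n$. By convexity, $f(u)\le f(z_{n-1})$. Comparing $z_n$ with $u$, we obtain

$$f(z_n)+\frac{\alpha_n^2\sigma_n^2}{2\lambda_n}\le f(z_{n-1})+\frac{(1-\kappa_n)\alpha_n^2r_{n-1}^2}{2\lambda_n}.$$

Subtracting $f(p)$ and multiplying by $2w_n$ gives (4.4). By (4.2), we have $r_n^2\le(1-\alpha_n)r_{n-1}^2+\alpha_n\sigma_n^2$. Adding this to (4.4) gives (4.5). In particular, $E_n\le(1+\theta_n\alpha_n)E_{n-1}=(w_n/w_{n-1})E_{n-1}$. □

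**Lemma 4.2.** *If (U) holds, $\theta<\infty$, and $\{z_n\}$ is bounded, then $f$ has a minimizer.*

*Proof.* By Lemma 2.3, it suffices to show that $\liminf_nf(z_n)=\inf f$. Otherwise, there are $x\in\operatorname{dom}f$ and $\varepsilon>0$ with $f(z_n)\ge f(x)+\varepsilon$ for large $n$. By (4.1), there is $\delta>0$ with $d(z_n,y_n)\ge\delta\lambda_n$ for large $n$. Comparing $z_n$ with $z_{n-1}$ in (1.1), we get

$$f(z_n)\le f(z_{n-1})-\frac{\lambda_n}2\Big(\delta^2-\frac{r_{n-1}^2}{w_n^2}\Big).$$

Since $w_n\to\infty$ and $\sum_n\lambda_n=\infty$, it follows that $f(z_n)\to-\infty$, a contradiction. □

**Lemma 4.3.** *Suppose that (U) holds, $f$ has a minimizer, $p=Pv$, and $\{\zeta_n\}$ is bounded.*

(i) *We have $\liminf_nr_n\ge R$.*

(ii) *For all $\varepsilon,S>0$, there is $\gamma_0>0$ such that $3\zeta_n+r_n^2\le R^2+\varepsilon$ for all sufficiently large $n$ with $\sigma_n\le S$ and $r_{n-1}^2\le R^2+\gamma_0$.*

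(iii) *If $\limsup_nE_n\le R^2$, then $z_n\to p$, $y_n\to p$, and $\zeta_n\to0$.*

*Proof.* The sequence $\{z_n\}$ is minimizing. By Lemma 2.3, it converges to $p$ along every subsequence on which $\limsup r_n\le R$. This proves (i). It also proves (iii), because $d(y_n,z_{n-1})=\alpha_nr_{n-1}$.

If (ii) fails, its conclusion is violated along a subsequence on which $\sigma_n\le S$ and $\limsup r_{n-1}\le R$. On this subsequence, (4.2) gives $\limsup r_n\le R$. Hence $z_n\to p$, and $\zeta_n\to0$ by (4.3). This is a contradiction. □

## 5. A convergent proximal point algorithm in uniformly sunny spaces

We come to the first main result.

**Theorem 5.1.** *Let $X$ be a complete, uniformly convex, and uniformly sunny geodesic space, let $f\in\Gamma_0(X)$, and let $v,y_1\in X$. Suppose that (1.3) holds, $\theta=0$, and $\{\alpha_n\lambda_n\}$ is bounded. Then any sequences generated by (1.2) have the following properties.*

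(i) *The sequence $\{z_n\}$ is bounded if and only if $f$ has a minimizer.*

(ii) *If $f$ has a minimizer, then $\{y_n\}$ and $\{z_n\}$ converge to $Pv$, and $f(z_n)-\min f=o(\alpha_n/\lambda_n)$.*

*Proof.* In view of Lemma 4.2, it suffices to prove (ii). Let $p=Pv$. Since $\{E_n/w_n\}$ is nonincreasing,

$$d(y_n,z_{n-1})^2=\alpha_n^2r_{n-1}^2\le\alpha_n\lambda_nE_1/w_1 .$$

Thus $d(y_n,z_{n-1})\le L$ for some $L>0$ and all $n\ge2$.

We first construct a family of Lyapunov functions. Fix $\gamma\in\,]0,1/2]$, choose $\rho\in\,]0,1[$ with $R^2\le\rho^2(R^2+\gamma)$, and let $\kappa$ be given by (3.1). Then $\kappa_n\ge\kappa$ whenever $r_{n-1}^2\ge R^2+\gamma$. Hence

$$\kappa_nr_{n-1}^2\ge\kappa(r_{n-1}^2-R^2-\gamma)$$

for every $n\ge2$. Put

$$V_n=E_n+2\kappa\gamma\zeta_n,\qquad D_n=(1-\gamma)r_{n-1}^2+\gamma\sigma_n^2-R^2-\gamma .$$

Note that $E_n\le V_n\le3\zeta_n+r_n^2$. Multiply (4.4) by $\kappa\gamma$, replace $1-\kappa_n$ there by $1$, and add (4.5). This gives

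$$V_n\le(1+\theta_n\alpha_n)V_{n-1}-\kappa\alpha_nD_n.\tag{5.1}$$

We next prove boundedness, taking $\gamma=1/2$. Put $S_n=(r_{n-1}^2+\sigma_n^2)^{1/2}$. By (4.2) and (4.3),

$$V_n\le3S_n(S_n+R)+S_n^2\le6S_n^2+2R^2 .$$

Thus $D_n\ge V_n/12-C$ for a constant $C>0$. For large $n$ we have $\theta_n\le\kappa/24$, and (5.1) yields

$$(1+\kappa\alpha_n/12)V_n\le(1+\kappa\alpha_n/24)V_{n-1}+\kappa\alpha_nC .$$

It follows that $V_n\le\max\{V_{n-1},24C\}$. Therefore $\{\zeta_n\}$ and $\{r_n\}$ are bounded.

Finally, let $\varepsilon>0$. Take $\gamma_0$ from Lemma 4.3(ii) with $S=(R^2+3)^{1/2}$. Choose $\gamma\in\,]0,1/2]$ so small that

$$\frac{R^2+2\gamma}{1-\gamma}\le R^2+\gamma_0,$$

and use the corresponding $\kappa$, $V_n$, and $D_n$. For large $n$, we have $r_{n-1}^2\ge R^2-\gamma$ by Lemma 4.3(i), and $\theta_nV_{n-1}\le\kappa\gamma/2$ by boundedness. For such $n$ there are two cases.

- If $D_n>\gamma$, then (5.1) gives $V_n\le V_{n-1}-\kappa\gamma\alpha_n/2$.
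- If $D_n\le\gamma$, then $r_{n-1}^2\le R^2+\gamma_0$ and
$$\gamma\sigma_n^2\le R^2+2\gamma-(1-\gamma)(R^2-\gamma)\le\gamma S^2 .$$
Hence $V_n\le R^2+\varepsilon$ for large $n$, by Lemma 4.3(ii).

Lemma 2.1 now gives $\limsup_nE_n\le R^2+\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 4.3(iii) completes the proof. □

Combining Theorems 3.2 and 5.1, we obtain the following.

**Corollary 5.2.** *Let $X$ be a complete, uniformly convex, and uniformly smooth geodesic space, and let $f\in\Gamma_0(X)$. Then (i) and (ii) of Theorem 5.1 hold under its assumptions on the parameters. In particular, they hold for $\lambda_n=\lambda>0$ and $\alpha_n=n^{-a}$ with $0<a<1$.*

**Remark 5.3.** The corollary applies to complete simply connected Riemannian manifolds without focal points whose sectional curvature is bounded below, since their squared distance functions have positive definite Hessians.

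It also applies to the $\ell^2$-product of $L^q[0,1]$, $2<q<\infty$, with a closed spherical cap of radius less than $\pi/4$. Indeed, both factors satisfy (2.4) and are uniformly convex with $\nu=1$. This product is not a Busemann space and has no Alexandrov curvature bound from either side.

## 6. A characterization of sunny proper spaces

Our second main result identifies the geometry needed in the proper case. It assumes neither convexity nor smoothness of the metric. The coefficients it provides depend on the space and are not explicit.

**Theorem 6.1.** *For a proper uniquely geodesic space $X$, the following are equivalent.*

(a) *The space $X$ is sunny.*

(b) *For every $a\in\,]0,1]$, there is a nonincreasing sequence $\{\alpha_n\}$ in $]0,a]$, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, that has the following property. Whenever $f\in\Gamma_0(X)$ has a minimizer and $v,y_1\in X$, every sequence $\{z_n\}$ generated by (1.2) with $\lambda_n=1$ is bounded, and all its cluster points are minimizers nearest to $v$.*

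*Proof.* Suppose first that (a) fails. Then there are $v,z,x$, and $a$ such that $d(x,v)<d(z,v)$, while $z$ is a point of $[z,x]$ nearest to $av\oplus(1-a)z$. By the triangle inequality, $z$ is also nearest to $\alpha v\oplus(1-\alpha)z$ for every $\alpha\le a$. Let $f$ be the indicator function of $[z,x]$ and let $y_1=z$. For any coefficients in $]0,a]$, the constant sequence $z_n=z$ satisfies (1.2). Hence (b) fails.

Suppose now that (a) holds. Fix $o\in X$, let $B_k$ be the closed ball of radius $k$ about $o$, and put $a_k=a/k$. Geodesics in $X$ depend continuously on their endpoints [4, Corollary I.3.13]. Therefore the function

$$(v,z,x)\mapsto d(z,v)^2-a_k^{-2}\operatorname{dist}\big(a_kv\oplus(1-a_k)z,[z,x]\big)^2$$

is continuous. By (a), it has a lower bound $\delta_k\in\,]0,1]$ on the compact set

$$\{(v,z,x)\in B_k^3: d(x,v)\le d(z,v)-1/k\}.$$

Choose integers $N_k\ge2k^4/(a_k\delta_k)$. Split $\mathbb N$ into consecutive blocks $I_k$ of $N_k+1$ indices, and put $\alpha_n=a_k$ on $I_k$. Then (1.3) holds and $\sum_n\alpha_n=\infty$.

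Let $f,v$, and $\{z_n\}$ be as in (b), and let $p$ be a minimizer nearest to $v$. By Lemma 4.1, $E_n\le kE_1$ on $I_k$. Hence, for large $k$, we have $E_n\le k^2$ and $z_n,v,p\in B_k$ for all $n\in I_k$.

Let $I_k'$ be $I_k$ without its first index, so that $\theta_n=0$ on $I_k'$. Call $n\in I_k'$ *bad* if $r_{n-1}\ge R+1/k$. By (4.5), $E_n$ is nonincreasing on $I_k$ and drops by at least $a_k\delta_k$ at each bad index. Thus the number of bad indices is at most

$$\frac{k^2}{a_k\delta_k}\le\frac{N_k}{2k^2}.$$

Summing (4.4), we obtain

$$\sum_{n\in I_k'}\sigma_n^2\le\frac{k^2}{a_k}+\sum_{n\in I_k'}r_{n-1}^2\le N_k\big((R+1)^2+1\big).$$

At least half of the indices in $I_k'$ are not bad. Hence some $n_k\in I_k'$ satisfies

$$r_{n_k-1}<R+1/k,\qquad\sigma_{n_k}^2\le2(R+1)^2+2 .$$

By (4.2), $\limsup_kr_{n_k}\le R$. By (4.3), $\{\zeta_{n_k}\}$ is bounded, so $\{z_{n_k}\}$ is a bounded minimizing sequence. Properness gives $\operatorname{dist}(z_{n_k},\operatorname{argmin}f)\to0$, and (4.3) then gives $\zeta_{n_k}\to0$. Therefore $\limsup_kE_{n_k}\le R^2$.

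For $n_k\le n\le n_{k+1}$, Lemma 4.1 gives $E_n\le(1+1/k)E_{n_k}$. Thus $\limsup_nE_n\le R^2$. It follows that $\{z_n\}$ is minimizing and $\limsup_nd(z_n,v)\le R$, which proves (b). □

Proposition 3.4 and Lemma 2.3 give the following consequence.

**Corollary 6.2.** *Let $X$ be proper, straight, and uniformly convex with $\nu=1$. Then there is a sequence $\alpha_n\to0$ such that (1.2) with $\lambda_n=1$ converges to $Pv$ for all $v,y_1\in X$ and all $f\in\Gamma_0(X)$ having a minimizer.*

## 7. Faster anchoring in Busemann and Wasserstein spaces

The assumption $\theta=0$ excludes the classical coefficients $\alpha_n=1/(n+1)$ with a constant step. They become admissible under the following condition on $X$ and $f$.

**(C)** For all $v\in X$, $x,z\in\operatorname{dom}f$, and $t\in[0,1]$, there is $u\in X$ with

$$f(u)\le tf(x)+(1-t)f(z),\qquad d\big(u,tv\oplus(1-t)z\big)\le t\,d(x,v).$$

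**Theorem 7.1.** *Let $X$ be a geodesic space and let $f\in\Gamma_0(X)$ satisfy (U) and (C). Suppose that (1.2) and (1.3) hold.*

(i) *If $\theta<2$, then $\{z_n\}$ is bounded if and only if $f$ has a minimizer. In that case, $f(z_n)-\min f=O(\alpha_n/\lambda_n)$.*

(ii) *If $\theta\le1$ and $f$ has a minimizer, then $\{y_n\}$ and $\{z_n\}$ converge to $Pv$, and $f(z_n)-\min f=o(\alpha_n/\lambda_n)$.*

*Proof.* By Lemma 4.2, we may assume that $f$ has a minimizer. Let $p=Pv$.

Apply (C) with $y_n,z_n$ in place of $v,z$. The resulting point satisfies $d(u,y_n)\le t\,d(x,y_n)+(1-t)d(z_n,y_n)$. Comparing $z_n$ with $u$ in (1.1) and letting $t\downarrow0$, we get

$$\lambda_n\big(f(z_n)-f(x)\big)\le d(z_n,y_n)\big(d(x,y_n)-d(z_n,y_n)\big)$$

for all $x\in\operatorname{dom}f$. For $n\ge2$, a second application of (C) gives a point $x$ with $f(x)\le\alpha_nf(p)+(1-\alpha_n)f(z_{n-1})$ and $d(x,y_n)\le\alpha_nR$. Consequently,

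$$\zeta_n+\alpha_n\sigma_n(\sigma_n-R)\le(1-\alpha_n)\frac{w_n}{w_{n-1}}\zeta_{n-1}\le\big(1+(\theta_n-1)\alpha_n\big)\zeta_{n-1}.\tag{7.1}$$

To prove (i), we show that $\{\zeta_n+r_n\}$ is bounded. Suppose not, and choose $\eta\in\,]0,1[$ with $\theta_n-1\le\eta$ for large $n$. For each large integer $M$, let $n=n(M)$ be the first index with $\zeta_n+Mr_n>2M^2$. Then $n(M)\to\infty$. By (7.1) and (4.2),

$$\begin{aligned}0&<(\zeta_n+Mr_n)-(\zeta_{n-1}+Mr_{n-1})\\&\le\alpha_n\big(\eta\zeta_{n-1}-\sigma_n^2+(M+R)\sigma_n-Mr_{n-1}\big).\end{aligned}\tag{7.2}$$

Since $\zeta_{n-1}\le2M^2$, this shows that $\sigma_n/M$ is bounded. Also $r_{n-1}\le2M$. Along a subsequence of values of $M$, we therefore have

$$\zeta_{n-1}/M^2\to\zeta,\qquad r_{n-1}/M\to r,\qquad\sigma_n/M\to\sigma .$$

From (7.2), the choice of $n$, and $\alpha_n\to0$, we obtain

$$\zeta+r=2,\qquad\sigma^2+r\le\eta\zeta+\sigma .$$

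Moreover, $\limsup r_n/M\le r$ by (4.2), and $2M^2<\sigma_n(r_n+R)+Mr_n$ by (4.3). Hence $2\le(\sigma+1)r$, that is, $\zeta\le\sigma r$.

If $\zeta=0$, then $\sigma^2+2\le\sigma$, which is impossible. Thus

$$\sigma^2+r<\zeta+\sigma\le\sigma r+\sigma,\tag{7.3}$$

so $(\sigma-1)(\sigma-r)<0$. If $r<\sigma<1$, then $(\sigma+1)r<2$, a contradiction. If $1<\sigma<r$, then $\zeta<r$ and $\sigma<\sigma^2$, contradicting (7.3). This proves (i).

For (ii), add twice (7.1) to $r_n^2\le(1-\alpha_n)r_{n-1}^2+\alpha_n\sigma_n^2$. We obtain

$$E_n\le E_{n-1}+\alpha_n\big(2(\theta_n-1)\zeta_{n-1}-D_n\big),\qquad D_n=(\sigma_n-R)^2+r_{n-1}^2-R^2 .$$

Given $\varepsilon>0$, take $\gamma_0\le1/2$ from Lemma 4.3(ii) with $S=R+1$. For large $n$, we have $2(\theta_n-1)\zeta_{n-1}\le\gamma_0/2$ and $r_{n-1}^2\ge R^2-1/2$.

If $D_n>\gamma_0$, then $E_n\le E_{n-1}-\gamma_0\alpha_n/2$. If $D_n\le\gamma_0$, then $\sigma_n\le S$ and $r_{n-1}^2\le R^2+\gamma_0$, so $E_n\le R^2+\varepsilon$ for large $n$. Since $\varepsilon$ is arbitrary, Lemmas 2.1 and 4.3(iii) finish the proof. □

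In a Busemann space, (C) holds with $u=tx\oplus(1-t)z$. This gives the first of two corollaries.

**Corollary 7.2.** *Assertions (i) and (ii) of Theorem 7.1 hold for every $f\in\Gamma_0(X)$ in a complete uniformly convex Busemann space.*

Let $1<q<\infty$, and let $\mathcal P_q(\mathbb R^d)$ be the Wasserstein space with metric $W_q$. A functional $f$ is *convex along generalized geodesics* [1, Section 9.2] if the following holds. For each measure $v$ and all $x,z\in\operatorname{dom}f$, there are random vectors $V,Y,Z$ with laws $v,x,z$ such that $(V,Y)$ and $(V,Z)$ are optimal couplings and

$$f\big(\operatorname{law}(tY+(1-t)Z)\big)\le tf(x)+(1-t)f(z)\qquad(0\le t\le1).$$

**Corollary 7.3.** *Let $1<q<\infty$, and let $f$ be proper, lower semicontinuous, and convex along generalized geodesics in $\mathcal P_q(\mathbb R^d)$. If $\operatorname{dom}f$ consists of absolutely continuous measures, then (i) and (ii) of Theorem 7.1 hold in the metric $W_q$.*

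*Proof.* The space is complete. For $z\in\operatorname{dom}f$, the optimal coupling of $v$ and $z$ is unique [1, Theorem 6.2.4], so $tv\oplus(1-t)z$ is the law of $tV+(1-t)Z$. Taking $v=z$ in the definition shows that $f\in\Gamma_0(X)$.

The law $u$ of $tY+(1-t)Z$ satisfies

$$W_q\big(u,tv\oplus(1-t)z\big)\le t\|Y-V\|_{L^q}=tW_q(x,v),$$

which gives (C). For (U), take the law of $(Y+Z)/2$, note that $\|Y-Z\|_{L^q}\ge W_q(x,z)$, and use the uniform convexity of $L^q$ with center $V$. □

## 8. A divergent Halpern-type proximal point algorithm

We finally show that the constant $1$ in Theorem 7.1(ii) cannot be increased.

**Theorem 8.1.** *Suppose that (1.3) holds, $\alpha_n<1$ for all $n$, $\sum_n\alpha_n=\infty$, and $\liminf_n\theta_n>1$. Then there are a uniformly convex and uniformly smooth Banach space $X$ isomorphic to $\ell^2$, a Lipschitz convex function $f$ on $X$ with a minimizer, and points $v,y_1\in X$ for which the sequence $\{z_n\}$ in (1.2) is bounded but not weakly convergent.*

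*Proof.* We prescribe the orbit, and then construct the function and the norm.

*Step 1: the blocks.* Put $\Pi_0=1$ and $\Pi_n=\prod_{i\le n}(1-\alpha_i)$, so that $\Pi_n\to0$. Fix $b\in\,]1,2]$ with $b<\liminf_n\theta_n$. The sequence $w_n\Pi_n^b$ is eventually increasing and tends to $\infty$. Let $W_n=\max_{1\le i\le n}w_i\Pi_i^b$. Choose $N$ such that $W_n=w_n\Pi_n^b$ and $\alpha_n\le1/2$ for $n\ge N$. Set

$$\rho=256^{-1/(b-1)}\le\frac1{256},\qquad B=\frac{48}\rho,\qquad\varepsilon=\frac1{B^2+2}.$$

Then $B\rho^b=3/16$.

Let $n_0=0$, and choose $n_1>N$ with $\Pi_{n_1}\le\rho\Pi_N$. For $k\ge2$, let $n_k$ be the first index with $\Pi_{n_k}\le\rho\Pi_{n_{k-1}}$; then $\Pi_{n_k}\ge\rho\Pi_{n_{k-1}}/2$. For $n$ in the block $I_k=\{n_{k-1}+1,\dots,n_k\}$, put

$$\mu_n=\Pi_{n_k}^b/W_n,\qquad t_n=w_n\mu_n .$$

The sequence $\{\mu_n\}$ is nonincreasing, and $\mu_n\le\rho^{bj}\mu_{n_k}$ on $I_{k+j}$ for $j\ge1$. On $I_k$, we have $t_n\le(\Pi_{n_k}/\Pi_n)^b\le1$, and the first inequality is an equality for $n\ge N$. Define

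$$A_k(n)=\sum_{i\in I_k,\ i\le n}\alpha_it_i\,\Pi_n/\Pi_i .$$

We claim that

$$\sum_kA_k(n)\le1,\qquad A_k(n_k)\ge\frac14,\qquad A_k(n)\le A_k(n_k).\tag{8.1}$$

The first inequality follows from $\sum_{i\le n}\alpha_i\Pi_n/\Pi_i=1-\Pi_n$. With $s_i=\Pi_{n_k}/\Pi_i$, we have $\alpha_is_i=s_i-s_{i-1}$, so $A_k(n_k)\ge\int_\rho^1s^2\,ds\ge1/4$.

For the third inequality, note that $A_k(n-1)\le t_n$ when $n\in I_k$ and $n\ge N$. Hence $A_k(n)=(1-\alpha_n)A_k(n-1)+\alpha_nt_n\ge A_k(n-1)$ for these $n$. Also, $A_1(n)\le\rho$ for $n<N$, and $A_k$ decreases after $n_k$. This proves (8.1).

*Step 2: the orbit.* Let $H$ be a Hilbert space with norm $|\cdot|$ and orthonormal basis $h_0,h_1,e_0,e_1,e_2,\dots$. For $k\ge1$, put

$$g_k=Be_{k-1}-2e_k,\qquad c_k=-e_k-h_{k\bmod2},\qquad u_k=(1-\varepsilon)c_k+\varepsilon g_k .$$

Define $z_0=e_0/\Pi_{n_1}$ and

$$z_n=(1-\alpha_n)z_{n-1}-\alpha_nt_nu_k\qquad(n\in I_k).\tag{8.2}$$

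Then $z_n=\Pi_nz_0-\sum_jA_j(n)u_j$, so $\{z_n\}$ is bounded. Moreover,

$$\langle z_n,h_0\rangle=(1-\varepsilon)\sum_{j\text{ even}}A_j(n).$$

For even $k$, this is at least $1/8$ at $n=n_k$ and at most $\rho$ at $n=n_{k+1}$. Thus $\{z_n\}$ does not converge weakly.

Put $l_k(n)=\langle g_k,z_n\rangle$. Computing the inner products, we find

$$l_k(n)=(1+\varepsilon)BA_{k-1}(n)-3A_k(n)+2\varepsilon BA_{k+1}(n),\tag{8.3}$$

where the first term is replaced by $B\Pi_n/\Pi_{n_1}$ if $k=1$. In particular, $l_k(n_k)\ge B\rho/8-3=3$.

For $n\in I_k$, we have $l_k(n)=(1-\alpha_n)l_k(n-1)-3\alpha_nt_n$. Backward induction from $n_k$ shows that $l_k(n-1)>0$, and therefore

$$\Delta_n:=l_k(n-1)-l_k(n)=\alpha_n\big(l_k(n-1)+3t_n\big)>0 .$$

For $k\ge2$, we have $l_k(n_{k-1})\le2B$. Hence $\Delta_n\le3B\alpha_n$ on $I_k$ and $\sum_{n\in I_k}\Delta_n\le2B$.

*Step 3: the function.* Put $F_n=\sum_{i>n}\mu_i\Delta_i$. The preceding bounds give

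$$F_{n_k}\le4B\rho^b\mu_{n_k}\le\mu_{n_k}\qquad(k\ge1).$$

Let $m>n_k$ and $T=\sum_{n_k<i\le m}\alpha_i$. The same bounds give $F_{n_k}-F_m\le3B\rho^b\mu_{n_k}T$. Thus

$$F_{n_k}-F_m\le\mu_{n_k}\min\{T,1\}.\tag{8.4}$$

Since $2\varepsilon B\le1$, we have $l_k(i)\le(1-\alpha_i)l_k(i-1)+\alpha_i$ for $i>n_k$. Hence

$$l_k(n_k)-l_k(m)\ge(1-e^{-T})\big(l_k(n_k)-1\big)\ge\min\{T,1\}.\tag{8.5}$$

For $n\in I_k$, define the affine function $L_n(x)=F_n+\mu_n\langle g_k,x-z_n\rangle$. We check that $L_n(z_m)\le F_m$ for every $m\ge0$.

- If $n_{k-1}\le m\le n_k$, this follows from the definition of $F_m$ and the monotonicity of $\{\mu_i\}$.
- If $m<n_{k-1}$, then $l_k(m)\le l_k(n_{k-1})$ by (8.1) and (8.3). Thus $L_n(z_m)\le F_{n_{k-1}}\le F_m$.
- If $m>n_k$, then (8.5) and (8.4) give $L_n(z_m)\le F_{n_k}-\mu_{n_k}\min\{T,1\}\le F_m$.

Also, $L_n(0)=L_n(z_{n_k})-\mu_nl_k(n_k)\le F_{n_k}-3\mu_{n_k}<0$. Therefore $f_0=\max\{0,\sup_nL_n\}$ is a Lipschitz convex function on $H$, minimized at $0$, and

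$$\mu_ng_k\in\partial f_0(z_n)\qquad(n\in I_k).\tag{8.6}$$

*Step 4: the norm.* Let $K$ be the closed convex cone generated by the vectors $c_j$. We have $\langle g_k-c_k,c_j\rangle\le0$ for all $j$, with equality for $j=k$. Hence the projection of $tu_k$ onto $K$ is $tc_k$ for $t\ge0$. It follows that the function

$$\Psi(u)=|u|^2+\frac{1-\varepsilon}\varepsilon\operatorname{dist}(u,K)^2$$

satisfies $\nabla\Psi(tu_k)=2tg_k$.

On $X=\mathbb R\times H$, put

$$Q(s,u)=\max\{s,0\}^2+\tfrac14\min\{s,0\}^2+\Psi(u).$$

This function is strongly convex and positively 2-homogeneous, and its gradient is Lipschitz. By rounding the corners of the unit square, choose a norm $\Phi$ on $\mathbb R^2$ that is smooth away from the origin, is invariant under sign changes and exchange of coordinates, and satisfies $\Phi(a,a')=|a|$ for $|a'|\le|a|/2$. On the positive quadrant, its partial derivatives are nonnegative and have sum at least $1$. Hence

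$$G(x)=\Phi\big(Q(x),Q(-x)\big)$$

is even, 2-homogeneous, and strongly convex, and it has a Lipschitz gradient. Thus $\|x\|=G(x)^{1/2}$ is an equivalent norm on $X$ that is uniformly convex and uniformly smooth.

The vectors $t_nu_k$ are bounded. For a sufficiently large $\Lambda>0$, we therefore have $G(s,u)=s^2+\Psi(u)$ near every point $(\Lambda,t_nu_k)$. Identify $H$ with $\{0\}\times H$, and put

$$v=(\Lambda,0),\qquad f(s,u)=f_0(u)+\Lambda|s|/w_1,\qquad y_n=\alpha_nv+(1-\alpha_n)z_{n-1}.$$

By (8.2), $y_n-z_n=\alpha_n(\Lambda,t_nu_k)$ for $n\in I_k$. By (8.6),

$$\frac1{2\lambda_n}\nabla G(y_n-z_n)=\Big(\frac\Lambda{w_n},\mu_ng_k\Big)\in\partial f(z_n).$$

Thus $z_n$ is the unique element of $J_{\lambda_nf}y_n$, and (1.2) holds. □

Corollary 7.2 and Theorem 8.1 together give the following.

**Corollary 8.2.** *Let $\lambda_n=\lambda>0$ and $\alpha_n=\min\{1,c/n\}$ with $c>0$. The scheme (1.2) converges in every complete uniformly convex Busemann space, for all $v,y_1$ and every $f\in\Gamma_0(X)$ having a minimizer, if and only if $c\ge1$.*

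**Remark 8.3.** We do not claim that the condition $\theta=0$ in Theorem 5.1 or the constant $2$ in Theorem 7.1(i) is optimal. We also do not know whether uniform convexity alone implies that a geodesic space is sunny.
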